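# Near-Minimax Horizon Dependence in Data-Driven Stochastic Reachability with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately an $N$-step safety probability can be estimated from $M$ independent one-step transitions with an unknown sampling distribution. The policy is fixed. On the safe set, the initial and transition laws have bounded densities relative to the sampling distribution. One-step conditional expectations lie, up to constants, in a known symmetric convex class of uniformly Hölder functions on a bounded set, such as a ball in a Gaussian or Matérn reproducing kernel Hilbert space. For every such class, the minimax error is of order $\min\{1,\sqrt{N/M}+N\psi(M)\}$, where $\psi$ is an entropy integral. The constants depend on the class and the density bound, and no mixing is assumed. For smoothness $s$ in dimension $n$, accuracy $\varepsilon$ costs $N/\varepsilon^2+(N/\varepsilon)^{n/s}$ observations, up to logarithms. One-step data therefore match the cost of simulating whole trajectories exactly when $s\ge n$. For Hilbert space balls we also give a bound at a single initial state, whose local term is not multiplied by the horizon.

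## 1 Introduction

A safety guarantee must hold over many time steps, while the available data are often isolated transitions. Stochastic reachability [1, 2] expresses such a guarantee as the probability of remaining safe for $N$ steps and then reaching a target. When whole trajectories can be simulated, estimating this probability to accuracy $\varepsilon$ takes about $N/\varepsilon^2$ transitions, whatever the dynamics. *This paper determines how much more it takes when only one-step observations are available, for regular systems with bounded transition densities.*

Thorpe and Oishi [3] approximated the reachability recursion with conditional distribution embeddings in a reproducing kernel Hilbert space (RKHS). Thorpe, Ortiz and Oishi [4] proposed a state-based bound for one step and multiplied it by $N$. For fixed regularization, this gives a width of at least order $N/\sqrt M$. Their analysis omits the regularization bias and places the discontinuous value functions in the RKHS. We take our question from [4], but do not use its bounds. Later work uses ambiguity sets and finite abstractions [5, 6, 7].

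The same question arises in off-policy evaluation. The rate $\sqrt{N/M}$ is known for finite state spaces and for linear models with anchor points [8]. Variance-aware bounds exist for linear and kernel models [9, 10], and moment matching yields finite sample bounds for general classes [11, 12]. The closest nonparametric result is that of Wang, Qi and Wong [13], for time-varying systems. They recover the finite-state leading term when the density ratios are smooth, but it dominates their bound only when the number of episodes is polynomially large in $N$. For Lipschitz systems, Fonteneau et al. [14] join nearby transitions into artificial trajectories, which does not exploit higher smoothness. To our knowledge, the joint dependence on $M$ and $N$ has not been determined for general nonparametric classes.

Our main contribution is this joint dependence. Let $H(z)$ be the sup-norm metric entropy of the class containing the one-step conditional expectations, and put

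$$\psi(M)=\int_0^\infty \min\{1,H(z)/M\}\,dz. \tag{1}$$

Assume that the class is symmetric, convex and uniformly Hölder, and that the initial and transition laws have bounded densities relative to an unknown sampling distribution. Theorems 5 and 8 show that the minimax error is

$$\min\Big\{1,\ \sqrt{N/M}+N\psi(M)\Big\},$$

up to logarithms and constants depending on the class and the density bound. For smoothness $s<n$, we have $\psi(M)\asymp M^{-s/n}$, the rate of interpolation from *noiseless* data. The slower regression rate $M^{-s/(2s+n)}$ does not appear.

The upper bound must reuse the same observations at every time step without overfitting them. It must also preserve the law of total variance, the usual source of the factor $\sqrt N$ [15]. We propagate nonnegative weights by kernel mean matching [16] and correct their masses on a fixed coarse partition, as in aggregation–disaggregation methods [17]. We arrange the recursion so that each batch of observations influences its own weights only through a short list of masses. A description-length argument of the kind used in [18] then permits unlimited reuse. The lower bound uses an unknown sampling density, following [19], and the moment-matching method of [20].

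Section 2 formulates the problem and the estimator. Section 3 proves the finite sample bounds. Section 4 proves their optimality and discusses parameter selection. Section 5 treats standard kernels, and Section 6 concludes.

## 2 Preliminaries

For a measure $\rho$ and a stochastic kernel $Q$, we write $\rho(f)=\int f\,d\rho$, $Qh(x)=\int h(y)Q(dy\mid x)$ and $(\rho Q)(h)=\rho(Qh)$. The total mass of $|\rho|$ is $\|\rho\|_1$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The symbol $\lesssim_F$ hides constants that may also depend on the class $F$ and the number $C$ introduced below.

### 2.1 System Model and Stochastic Reachability Problem

Fix a stationary policy, and let $Q$ be the closed-loop stochastic kernel on $\mathbb R^n$. The safe set $\mathcal K$ and the target set $\mathcal T$ are Borel. The value functions of the terminal-hitting time problem [2] are

$$V_N=\mathbf 1_{\mathcal T},\qquad V_t=\mathbf 1_{\mathcal K}\,QV_{t+1},\quad 0\le t<N .$$

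Given an initial measure $\nu$ on $\mathcal K$ of mass at most one, we seek the safety probability $r_N=\nu(V_0)$.

We observe $M\ge4$ independent pairs $(x_i,y_i)$, with $x_i\sim\mu$ and $y_i\sim Q(\cdot\mid x_i)$. Both $Q$ and $\mu$ are unknown.

### 2.2 Model Class

Let $E\supseteq\mathcal K$ be a bounded Borel set. Let $F$ be a known symmetric convex set of Borel functions $E\to[-G,G]$, with $G\ge1$, that is totally bounded in the supremum norm. Let $e^{H(z)}$ be the least size of a $z$-net of $F$ with centers in $F$, and define $\psi$ by (1).

**Assumption 1 (Regularity).** For every Borel $h:\mathbb R^n\to[0,1]$, the function $Qh$ agrees on $\mathcal K$ with a member of $F$ plus a constant.

**Assumption 2 (Coverage).** For a known $C\ge1$, we have $Q(A\mid x)\le C\mu(A)$ for all $x\in\mathcal K$ and all Borel $A\subseteq\mathcal K$.

For example, let $\mathscr H$ be an RKHS whose kernel is continuous on a compact set $E$ and bounded by one. If $Q$ has a density with $\int\|p(y\mid\cdot)\|_{\mathscr H}\,dy\le G$, then Assumption 1 holds for the ball of radius $G$. The value functions need not belong to $\mathscr H$.

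Let $\kappa\in(0,1)$ be a sufficiently small absolute constant, fixed in the proofs. By total boundedness, $\mathcal K$ has a Borel partition into *cells* $A_1,\dots,A_R$ such that

$$|f(x)-f(x')|\le\kappa\qquad\text{for all } f\in F \text{ and } x,x'\in A_c. \tag{2}$$

We split cells so that each lies inside or outside $\mathcal T$. The number $R$ is bounded in terms of $F$ alone, independently of $M$ and $N$. We write $\rho_c$ for the restriction of $\rho$ to $A_c$.

All value functions are constant on $\mathcal T\setminus\mathcal K$ and on the complement of $\mathcal K\cup\mathcal T$. We therefore collapse these two sets to points, denoted $A_{R+1}$ and $A_{R+2}$.

### 2.3 Empirically Approximating the Safety Probability

Put $L=\lceil\log_2M\rceil$ and $m=\lfloor M/(L+1)\rfloor$. Form disjoint batches $I_0,\dots,I_L$ of $m$ observations. Define a weight cap and capacity measures by

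$$\bar w=\frac{32C}{m},\qquad \gamma^j=\bar w\sum_{i\in I_j}\delta_{x_i}.$$

**Definition (Matching).** Let $b$ be a finite measure, and let $0\le\alpha_c\le\gamma^j(A_c)$ for $c\le R$. The weights $\mathrm{Match}_j(b,\alpha)$ are defined cell by cell. On $\{i\in I_j:x_i\in A_c\}$, they solve

$$\min_w\ \sup_{f\in F}\Big|\sum_i w_if(x_i)-\frac{\alpha_c}{b(A_c)}\,b_c(f)\Big|\quad\text{subject to}\quad 0\le w_i\le\bar w,\quad \sum_iw_i=\alpha_c. \tag{3}$$

We take the minimizer of least Euclidean norm. If $b(A_c)=0$, we take equal weights with sum $\alpha_c$. Observations with $x_i\notin\mathcal K$ receive weight zero.

For an RKHS ball, (3) is a quadratic program.

**Definition (Forward Recursion).** Set $b_0^j=\nu$ for $-1\le j\le L$, and $b_t^{-1}=0$ for $t\ge1$. For $t=0,1,\dots$:

1. Let $\alpha_{t,c}$ be the largest multiple of $1/m$ not exceeding $\min\{b_t^L(A_c),\ \min_j\gamma^j(A_c)\}$.
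2. For each $j=0,\dots,L$, compute $w=\mathrm{Match}_j(b_t^{j-1},\alpha_t)$ and set
$$a_t^j=\sum_{i\in I_j}w_i\delta_{x_i},\qquad b_{t+1}^j=\sum_{i\in I_j}w_i\delta_{y_i}.$$

The estimate is $\hat r_N=b_N^L(\mathcal T)$.

All these measures have mass at most one. The distribution of mass *within* cells passes from each batch to the next and never returns. Only the cell masses $\alpha_t$ are fed back.

## 3 Finite Sample Bounds

Assumptions 1 and 2 hold throughout this section. Fix $\delta\in(0,1/2)$. With a sufficiently large absolute constant $A$, define

$$\Gamma=R(L+1)\log(m+1)+\log\frac{AR(L+1)^2}{\delta},$$

$$\eta=GR(R+C)\,\bar w\,\Gamma,\qquad \tau=A\big(C\psi(m)+G\bar w\Gamma\big).$$

Thus $\eta\lesssim_F \log^2(M)\log(M/\delta)/M$. The coverage of the initial measure is described by

$$d(\nu)=\inf_{\nu'}\sum_{c\le R}\Big(\sup_{f\in F}|\nu_c(f)-\nu'_c(f)|+G\,|\nu(A_c)-\nu'(A_c)|\Big), \tag{4}$$

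where $\nu'$ ranges over measures $\nu'\le C\mu$ of mass at most one. In particular, $d(\nu)=0$ if $\nu\le C\mu$.

We compare measures after one true transition. Let $J\rho$ be the measure on pairs (cell, next state) given by $J\rho(c,\cdot)=\rho_cQ$, for $c\le R$.

### 3.1 A Divergence for Bias and Noise

For $\lambda\in(0,1]$ and $p,q\ge0$, let

$$\phi(p,q)=\frac{(p-q)^2}{|p-q|+\lambda(p+q)},\qquad \phi(0,0)=0 .$$

For finite measures $P,P'$ with densities $p,p'$, put

$$\Delta(P,P')=\int\phi(p,p'),\qquad \chi(P,P')=\int\frac{(p-p')^2}{p+p'} .$$

The parameter $\lambda$ is used only in the analysis.

**Lemma 1.**

(i) $\Delta(P,P')\le\min\{\|P-P'\|_1,\ \chi(P,P')/\lambda\}$. Applying a stochastic kernel to both measures does not increase $\Delta$.

(ii) $\Delta(P,P'')\le8\Delta(P,P')+8\Delta(P',P'')$.

(iii) If $|g|\le1$, then $|P(g)-P'(g)|\le2\Delta(P,P')+\lambda P(g^2)$.

(iv) If $\rho,\rho'$ have equal mass and are supported in one cell $A_c$, $c\le R$, then $\Delta(\rho Q,\rho'Q)\le\kappa\Delta(\rho,\rho')$. If $\rho$ is also a probability measure, then $\mathrm{Var}_\rho(Qh)\le\kappa\,\mathrm{Var}_{\rho Q}(h)$ for bounded $h$.

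*Proof.* The two bounds in (i) hold pointwise. The function $z\mapsto z^2/(|z|+\lambda)$ is convex, so $\phi$ is jointly convex and homogeneous of degree one. This gives the data processing claim.

For (ii), consider densities $p,q,r$. By symmetry, suppose that $u=|p-q|\ge|p-r|/2$. Since $p+q\le2(p+r)+u$,

$$\phi(p,q)\ge\frac{u^2}{2u+2\lambda(p+r)}\ge\frac{\phi(p,r)}8 .$$

For (iii), put $u=|p-p'|$. The arithmetic–geometric mean inequality and $p+p'\le2p+u$ give

$$u|g|\le\phi(p,p')+\tfrac14g^2\big(u+\lambda(p+p')\big)\le\phi(p,p')+\tfrac12u|g|+\tfrac12\lambda pg^2 .$$

Rearrange and integrate.

For (iv), Assumption 1 and (2) give $|Q(S\mid x)-Q(S\mid x')|\le\kappa$ for all $x,x'\in A_c$ and Borel $S$. A kernel with this property contracts every $f$-divergence between probability measures by the factor $\kappa$ [21]. This proves the first claim. For the second, let $g=Qh-\rho(Qh)$, and apply the contraction of Pearson's $\chi^2$-divergence to $(1+zg)\rho$ and $\rho$, with $z$ small. The Cauchy–Schwarz inequality then gives $\rho(g^2)^2\le\kappa\,\rho(g^2)\,\mathrm{Var}_{\rho Q}(h)$. ∎

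### 3.2 Reusing the Sample at Every Time Step

**Lemma 2.** With probability at least $1-\delta$, the following holds for every weight vector $w$ computed by the recursion, at any time. Write $a=\sum w_i\delta_{x_i}$, $b=\sum w_i\delta_{y_i}$ and $u=aQ$.

(a) $\chi(Jb,Ju)\lesssim\eta$.

(b) $\chi(\hat\Phi,\Phi)\lesssim\eta$, where, for $c\le R$ and $c'\le R+2$,

$$\hat\Phi(c,c')=\sum_iw_i\mathbf 1\{x_i\in A_c,\ y_i\in A_{c'}\},\qquad\Phi(c,c')=a_cQ(A_{c'}).$$

(c) For all batches $j$, cells $c\le R$, functions $f\in F$ and numbers $|\theta|\le G$,

$$2b_c\big((f-\theta)_+\big)\le\gamma^j_c\big((f-\theta)_+\big)+\tau,\qquad b(A_c)\le\gamma^j(A_c)+2\bar w\Gamma .$$

On the same event, (c) holds for every measure $b\le C\mu$ of mass at most one.

*Proof.* Trace a weight vector back through the recursion. It results from matching steps on consecutive batches, started from either $0$ or $\nu$. Call its *description* the starting measure, the first and last batch, and the list of mass vectors used. There are at most

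$$2(L+1)^2(m+1)^{R(L+1)}$$

descriptions, however long the recursion runs.

Fix a description whose mass vectors have sum at most one. If one of its steps is infeasible, set the weights of that step to zero. The final weights depend only on earlier batches and on the points $x_i$ of the last batch. Given these, the successors $y_i$ in the last batch are independent, and $\mathbb Eb=u\le C\mu$ on $\mathcal K$. We show that the claims fail with probability $O(Re^{-\Gamma})$ per description and per batch. A union bound then proves the lemma.

*Parts (a) and (b).* Let $Z$ be a sum of independent variables in $[0,\bar w]$, with mean $\bar Z$. By Bernstein's inequality, $|Z-\bar Z|\le\sqrt{2\bar w\bar Zz}+\bar wz$ with probability at least $1-2e^{-z}$. On this event, $(Z-\bar Z)^2/(Z+\bar Z)\le8\bar wz$. Consequently,

$$\mathbb E\exp\Big(\frac{(Z-\bar Z)^2}{16\bar w(Z+\bar Z)}\Big)\le3. \tag{5}$$

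Let $\Lambda$ be $C\mu$ on $\mathcal K$, together with unit masses on the two collapsed points. For $x\in\mathcal K$, the law $Q(\cdot\mid x)$ has a density $p(y\mid x)\le1$ relative to $\Lambda$. The density of $Jb$ at $(c,y)$ is $\sum_iw_i\mathbf 1_{A_c}(y_i)p(y\mid y_i)$, and its mean is the density of $Ju$.

Average (5) over $(c,y)$, a space of total mass at most $R(C+2)$. Jensen's and Markov's inequalities give $\chi(Jb,Ju)\le16R(C+2)\bar w\Gamma$, except with probability $3e^{-\Gamma}$. The same argument over the $R(R+2)$ pairs $(c,c')$ proves (b).

*Part (c).* For a fixed Borel set $S\subseteq\mathcal K$, the Chernoff bounds

$$b(S)\le2C\mu(S)+\bar wy,\qquad \gamma^j(S)\ge16C\mu(S)-\bar wy$$

each fail with probability at most $e^{-y}$. The first is automatic if $b\le C\mu$. Together they give

$$8b(S)\le\gamma^j(S)+9\bar wy. \tag{6}$$

Taking $S=A_c$ and $y=\Gamma$ proves the second inequality in (c).

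For $k\ge0$, put $z_k=G2^{-k}$. The functions $g=f-\theta$ have a $z_k/4$-net of size at most $17\cdot2^ke^{H(z_k/8)}$. Apply (6) to all sets $S=A_c\cap\{\tilde g>3z_k/4\}$ with $\tilde g$ in this net, using $y_k=\Gamma+H(z_k/8)+2k$. The failure probabilities sum to $O(Re^{-\Gamma})$.

If $\tilde g$ approximates $g$, then $\{g>z_k\}\subseteq S\subseteq\{g>z_k/2\}$ within $A_c$. Hence

$$2b_c(g>z_k)\le\tfrac14\gamma^j_c(g>z_k/2)+\min\{2,3\bar wy_k\}.$$

Multiply by $z_k$ and sum over $k$. Since $g\le2G$, we have

$$g_+\le\sum_kz_k\mathbf 1\{g>z_k\},\qquad\sum_kz_k\mathbf 1\{g>z_k/2\}\le4g_+ .$$

Finally, monotonicity of $H$ gives $\sum_kz_k\min\{2,3\bar wy_k\}\lesssim C\psi(m)+G\bar w\Gamma$. ∎

From now on we work on the event of Lemma 2, which depends on neither $N$ nor $\lambda$. The next lemma converts part (c) into a matching error.

**Lemma 3.** Let $\rho$ be a measure on $A_c$ of mass $\alpha_c\in(0,\gamma^j(A_c)]$. Suppose that

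$$\rho(f-\theta)\le\gamma_c^j\big((f-\theta)_+\big)+e\qquad\text{for all } f\in F,\ |\theta|\le G.$$

Then the solution $a_c=\sum_iw_i\delta_{x_i}$ of (3) with target $\rho$ satisfies $\|a_cQ-\rho Q\|_1\le2e$.

*Proof.* For fixed $f$, the feasible weights that maximize $\sum_iw_if(x_i)$ fill the largest values first. The maximum is therefore $\theta\alpha_c+\gamma_c^j((f-\theta)_+)$ for some $|\theta|\le G$. By hypothesis, this is at least $\rho(f)-e$.

The feasible set is compact and convex, and $F$ is convex and symmetric. By the minimax theorem, the value of (3) is at most $e$. Since $a_c$ and $\rho$ have equal mass, Assumption 1 gives $|a_c(Qh)-\rho(Qh)|\le e$ whenever $0\le h\le1$. ∎

### 3.3 Agreement Between Batches

The measure $a_t^L$ is matched to $b_t^{L-1}$. We need it to agree with $b_t^L$ as well. Put

$$\zeta=\eta/\lambda+R\tau .$$

**Lemma 4.** For every $j$, we have $\|Ja_0^j-J\nu\|_1\lesssim\zeta+d(\nu)$. For every $t\ge0$,

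$$\sum_{c\le R}\big(b_{t+1}^L(A_c)-\alpha_{t+1,c}\big)\lesssim\eta,\qquad \Delta(Ja_t^L,Jb_t^L)\lesssim\zeta+2^{-t}d(\nu).$$

*Proof.* The bound on the lost mass follows from Lemma 2(c) and $1/m\le\bar w\Gamma$.

*Time zero.* Take $\nu'$ as in (4), and let $d_c$ be the corresponding summand. By Lemma 2(c), the mass lost in $A_c$ is

$$\ell_c=\nu(A_c)-\alpha_{0,c}\le d_c/G+3\bar w\Gamma .$$

The target $\rho$ in (3) satisfies $\rho(f-\theta)\le\nu'_c((f-\theta)_+)+d_c+2G\ell_c$. Lemmas 2(c) and 3 give

$$\|a^j_{0,c}Q-\nu_cQ\|_1\lesssim\tau+d_c+G\ell_c .$$

This also holds when $\alpha_{0,c}=0$. Summing over $c$ proves the first claim.

*Later times.* Fix $t\ge1$ and $1\le j\le L$. Abbreviate

$$a=a_t^j,\quad\alpha=\alpha_t,\quad b=b_t^{j-1},\quad u=a_{t-1}^{j-1}Q,\quad b'=b_t^L,\quad u'=a_{t-1}^LQ .$$

For each cell, put

$$\sigma_c=\Delta(u_c,u'_c),\qquad\omega_c=\Delta(b_cQ,u_cQ)+\Delta(b'_cQ,u'_cQ)+b'(A_c)-\alpha_c .$$

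Lemma 2(a) and the bound on the lost mass give $\sum_c\omega_c\lesssim\eta/\lambda$. We claim that

$$\Delta(a_cQ,b'_cQ)\lesssim\kappa\sigma_c+\omega_c+\tau. \tag{7}$$

If $\alpha_c=0$, the left side is at most $b'(A_c)\le\omega_c$. Suppose that $\alpha_c>0$. For a measure $\rho$ on $A_c$, let $\rho^\circ$ be its rescaling to mass $\alpha_c$, with $0^\circ=a_c$. Then $\Delta(\rho,\rho^\circ)=\phi(\rho(A_c),\alpha_c)$. Applying Lemma 1(i) and (ii) to total masses gives

$$\phi(u'(A_c),\alpha_c)\lesssim\omega_c,\qquad\phi(u(A_c),\alpha_c)+\phi(b(A_c),\alpha_c)\lesssim\sigma_c+\omega_c. \tag{8}$$

In particular,

$$\Delta\big((u'_c)^\circ Q,\ b'_cQ\big)\lesssim\omega_c,\qquad\Delta\big(u_c^\circ,(u'_c)^\circ\big)\lesssim\sigma_c+\omega_c. \tag{9}$$

Suppose first that $\alpha_c>2b(A_c)$. Then $\phi(b(A_c),\alpha_c)\ge\alpha_c/8$, so (8) gives $\alpha_c\lesssim\sigma_c+\omega_c$. By (2), $\|a_cQ-(u'_c)^\circ Q\|_1\le2\kappa\alpha_c$. Together with (9), this proves (7).

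Now suppose that $\alpha_c\le2b(A_c)$, so that $b_c^\circ\le2b_c$. Consider the chain of measures

$$a_cQ,\qquad b_c^\circ Q,\qquad\frac{\alpha_c}{b(A_c)}u_cQ,\qquad u_c^\circ Q,\qquad(u'_c)^\circ Q,\qquad b'_cQ .$$

The first consecutive divergence is at most $2\tau$, by Lemmas 2(c) and 3. The second and third are each at most $2\omega_c$, by homogeneity and Lemma 1(i). The fourth is $O(\kappa(\sigma_c+\omega_c))$, by Lemma 1(iv) and (9). The fifth is $O(\omega_c)$, by (9). Lemma 1(ii) now proves (7).

*Iteration.* Put $D_t^j=\Delta(Ja_t^j,Jb_t^L)$. The measures $u,u'$ are marginals of $Ja_{t-1}^{j-1}$ and $Ja_{t-1}^L$. Hence $\sum_c\sigma_c\le8(D_{t-1}^{j-1}+D_{t-1}^L)$. The constant in (7) does not depend on $\kappa$, so for small enough $\kappa$,

$$D_t^j\le\tfrac18\big(D_{t-1}^{j-1}+D_{t-1}^L\big)+O(\zeta).$$

Also $D_t^0\le2$ and $D_0^j\lesssim\zeta+d(\nu)$. Induction on $t$ gives $D_t^j\lesssim\zeta+2^{-j}+2^{-t}d(\nu)$. Finally, $2^{-L}\le1/M\le\eta$. ∎

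### 3.4 Finite Sample Bound on the Safety Probability

**Theorem 5.** Let Assumptions 1 and 2 hold, and let $\nu$ be a fixed measure on $\mathcal K$ of mass at most one. With probability at least $1-\delta$, simultaneously for all $N\ge1$,

$$|\hat r_N-r_N|\lesssim\sqrt{r_N(1-r_N)\,N\eta}+N\eta+NRC\,\psi(m)+d(\nu). \tag{10}$$

*Proof.* Fix $N$ and drop the superscript $L$. Write $u_t=a_{t-1}Q$, and in this proof set $a_N=b_N$.

For $t<N$, define a cellwise constant function $g_t$. On $A_c$, it is the mean of $V_t$ under $a_{t,c}$, or zero if $\alpha_{t,c}=0$. Outside $\mathcal K$, it is zero. Put $g_N=V_N$, which is also cellwise constant. Define

$$v_t=\int\big(V_{t+1}(y)-g_t(c)\big)^2\,Ja_t(dc,dy)\quad(0\le t<N),\qquad v_N=0,$$

$$e_t=\Delta(Ja_t,Ju_t)+\eta/\lambda\quad(1\le t<N),\qquad e_N=\eta/\lambda .$$

Lemmas 2(a) and 4 give $\sum_te_t\lesssim\Xi$, where $\Xi=N\zeta+d(\nu)$.

*Step 1: variation within cells.* Let $1\le t\le N$, and let $\theta$ be cellwise constant with $|\theta|\le1$. We claim that

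$$\big|u_t\big(\theta(V_t-g_t)\big)\big|\le2e_t+\lambda v_t, \tag{11}$$

$$u_t\big((V_t-g_t)^2\big)\lesssim(\kappa+\lambda)v_t+e_t. \tag{12}$$

Both are trivial for $t=N$. For $t<N$, the integral in (11) equals the integral of $\theta(c)(V_{t+1}(y)-g_t(c))$ against $Ju_t$. The same function has integral zero against $Ja_t$. Lemma 1(iii) gives (11).

For (12), let $g'_t$ be the cell mean of $V_t$ under $u_t$. Then

$$u_t\big((V_t-g_t)^2\big)=u_t\big((V_t-g'_t)^2\big)+u_t\big((g'_t-g_t)(V_t-g_t)\big).$$

The second term is bounded by (11). By Lemma 1(iv) and then Lemma 1(iii), the first is at most

$$\kappa\int\big(V_{t+1}(y)-g_t(c)\big)^2\,Ju_t(dc,dy)\le\kappa(2v_t+2e_t).$$

*Step 2: transport between cells.* For $p\in\{1,2\}$, we claim that

$$|a_t(g_t^p)-u_t(g_t^p)|\lesssim\lambda(v_{t-1}+v_t)+e_t. \tag{13}$$

By Lemma 4, replacing $a_t$ with $b_t$ changes the left side by $O(\eta)$. The matrices $\hat\Phi$ and $\Phi$ associated with $a_{t-1}$ have the same row sums. Therefore

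$$b_t(g_t^p)-u_t(g_t^p)=\sum_{c,c'}(\hat\Phi-\Phi)(c,c')\big(g_t(c')^p-g_{t-1}(c)^p\big).$$

The last factor is bounded by one in absolute value. The integral of its square against $\Phi$ is at most $8v_{t-1}+8u_t((V_t-g_t)^2)$. Now (13) follows from Lemma 1(iii), Lemma 2(b) and (12).

*Step 3: summation over time.* By definition,

$$a_{t-1}(g_{t-1})=u_t(V_t),\qquad a_{t-1}(g_{t-1}^2)+v_{t-1}=u_t(V_t^2).$$

Expand $V_t=g_t+(V_t-g_t)$ in both identities, apply (11)–(13), and sum over $t=1,\dots,N$. Write $v=\sum_tv_t$. Since $a_N(g_N)=a_N(g_N^2)=\hat r_N$, we obtain

$$|\hat r_N-a_0(g_0)|\lesssim\lambda v+\Xi,\qquad v\le\hat r_N-a_0(g_0^2)+O\big((\kappa+\lambda)v+\Xi\big). \tag{14}$$

Lemma 4 gives $|a_0(g_0)-r_N|\lesssim\Xi$. Also $a_0(g_0^2)\ge a_0(g_0)^2$, because $a_0$ has mass at most one. If $\kappa$ and $\lambda$ are below a small absolute constant, the second inequality in (14) yields

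$$v\lesssim r_N(1-r_N)+|\hat r_N-r_N|+\Xi .$$

Substitute this into the first inequality. For all $\lambda\le\lambda_0$, where $\lambda_0>0$ is absolute,

$$|\hat r_N-r_N|\lesssim\lambda\,r_N(1-r_N)+N\eta/\lambda+NR\tau+d(\nu).$$

Minimizing over $\lambda\in(0,\lambda_0]$ and using $R\tau\lesssim\eta+RC\psi(m)$ proves (10). ∎

Since $r(1-r)$ is 1-Lipschitz on $[0,1]$, the bound also holds with $\hat r_N$ in place of $r_N$ on the right, with a larger constant. For $\nu\le C\mu$, this gives a confidence interval that does not involve $\mu$ or $Q$.

We next treat a single initial state $x\in\mathcal K$. Let $F$ be the ball of radius $G$ in an RKHS with kernel $k\le1$. Take a second, independent sample $(x_i',y_i')$. Choose real weights $\beta_i$ that depend only on $x$ and the points $x'_i$, sum to one, and vanish when $x_i'\notin\mathcal K$. Kernel ridge regression with an intercept, fitted on the points in $\mathcal K$, provides such weights. Define

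$$B(x)=G\Big\|k(x,\cdot)-\sum_i\beta_ik(x_i',\cdot)\Big\|_{\mathscr H}+RG\|\beta\|_2\sqrt{\log(2R/\delta)} .$$

With $\beta^\pm$ the positive and negative parts of $\beta$, run the recursion from each of

$$\nu_\pm=\|\beta\|_1^{-1}\sum_i\beta_i^\pm\,\mathbf 1_{\mathcal K}(y_i')\,\delta_{y_i'} .$$

Call the outputs $\hat r^\pm$, and put $\hat V_0(x)=\|\beta\|_1(\hat r^+_{N-1}-\hat r^-_{N-1})$.

**Corollary 6 (State-Based Bound).** Let Assumptions 1 and 2 hold for a totally bounded RKHS ball as above. For fixed $x\in\mathcal K$ and $N\ge2$, with probability at least $1-4\delta$,

$$|\hat V_0(x)-V_0(x)|\lesssim B(x)+\|\beta\|_1\Big(\sqrt{N\eta}+N\eta+NRC\,\psi(m)\Big).$$

*Proof.* Condition on the points $x_i'$. Assumption 1, the reproducing property and Hoeffding's inequality give $|V_0(x)-\sum_i\beta_iV_1(y_i')|\lesssim B(x)$ with probability $1-\delta$. This sum equals $\|\beta\|_1(\nu_+(V_1)-\nu_-(V_1))$.

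The conditional means of $\nu_\pm$ are admissible in (4). With this choice, each term in (4) is the norm of a sum of independent centered Hilbert space vectors, of lengths at most $2G|\beta_i|/\|\beta\|_1$. Its expectation is at most $2G\|\beta\|_2/\|\beta\|_1$. McDiarmid's inequality and a union bound over cells give $\|\beta\|_1\,d(\nu_\pm)\lesssim B(x)$ with probability $1-\delta$. Now condition on the second sample and apply Theorem 5 twice. ∎

The local term $B(x)$, which reflects the amount of data near $x$, is incurred only once.

## 4 Optimality and Parameter Selection

### 4.1 Minimax Error for a General Class

Fix $F$ and $C\ge2$. Let $\varepsilon^*(M,N)$ be the infimum of all $\varepsilon$ for which some estimator satisfies $\Pr(|\hat r-r_N|\le\varepsilon)\ge3/4$ on every admissible instance. An admissible instance consists of $\mathcal K\subseteq E$, $\mathcal T$, $\mu$ and $Q$ satisfying Assumptions 1 and 2, and a probability measure $\nu\le C\mu$ on $\mathcal K$. The estimator knows everything except $\mu$ and $Q$.

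Our hard instances have $\mathcal T=\mathcal K$ and

$$Q(\cdot\mid x)=(1-f(x))\,p+f(x)\,\delta_o. \tag{15}$$

Here $p$ is a probability measure on $\mathcal K$, the point $o$ lies outside $\mathcal K$, and $0\le f\le1$ on $\mathcal K$. Since $Qh=p(h)+(h(o)-p(h))f$, Assumption 1 holds if $f\in F$ or $f$ is constant. Assumption 2 holds if $p\le C\mu$. The safety probability is

$$r_N=(1-\nu(f))\,(1-p(f))^{N-1}.$$

Let $\mathrm{fat}(z)$ be the largest number of points on which members of $F$ attain every vector of values in $[-z,z]$. For a symmetric convex class, this is the usual fat-shattering dimension.

**Lemma 7.** There is an absolute constant $d_0$ with the following property. If $N\ge2$, $0<z\le1$, $d_0\le d\le M$ and $\mathrm{fat}(z)\ge d+1$, then

$$\varepsilon^*(M,N)\gtrsim\min\Big\{1,\ \frac{Nzd}{M\log^2d}\Big\}.$$

*Proof.* Put $q=\lceil\log d\rceil+9$ and $a=q^{-2}$. Chebyshev's formula [22] states that the best uniform approximation of $1/\xi$ on $[a,1]$ by polynomials of degree $q$ has error

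$$\frac{1-a}{2a}\Big(\frac{1-\sqrt a}{1+\sqrt a}\Big)^q .$$

By duality, there are probability measures $P_0,P_1$ on $[a,1]$ with equal moments up to order $q$ such that

$$\mathbb E_{P_1}\frac a\xi-\mathbb E_{P_0}\frac a\xi=(1-a)\Big(\frac{q-1}{q+1}\Big)^q\ge\frac1{12}. \tag{16}$$

Decrease $z$ if necessary so that $\theta=(N-1)zad/(3M)$ is at most $1/2$. Let $\mathcal K=\{s_0,\dots,s_d\}$ be a shattered set, and let $\nu=\delta_{s_0}$. Under prior $\ell\in\{0,1\}$, draw $\xi_1,\dots,\xi_d$ independently from $P_\ell$. Use (15) with

$$\mu\propto\tilde\mu=2M\delta_{s_0}+\sum_{i=1}^d\xi_i\delta_{s_i},\qquad p(s_i)=\frac a{3M},\qquad f(s_i)=\frac{za}{\xi_i}\quad(1\le i\le d).$$

Put the remaining mass of $p$ at $s_0$, and set $f(s_0)=0$. The mass of $\tilde\mu$ is at most $3M$, so $p,\nu\le2\mu$ and the instance is admissible.

*The safety probabilities differ.* We have $r_N=(1-\theta\bar v/(N-1))^{N-1}$, where $\bar v=d^{-1}\sum_ia/\xi_i\in[0,1]$. For $d\ge d_0$, Hoeffding's inequality places $\bar v$ within $1/48$ of its mean with probability $0.99$. The derivative of $r_N$ in $\bar v$ has magnitude at least $\theta/2$. By (16), the typical values of $r_N$ under the two priors are at least $\theta/48$ apart.

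*The data do not distinguish the priors.* Observe a Poisson process of transitions with intensity $\tilde\mu(dx)Q(dy\mid x)$. With probability at least $0.99$ it has $M$ or more points. The first $M$, in random order, are then a sample of the required kind.

Transitions from $s_0$ do not depend on $\xi$. The number of exits from $s_i$ is Poisson with mean $za$, which does not depend on $\xi$ either. The number of safe transitions from $s_i$ is Poisson with mean $\xi_i-za\in[0,1]$, and their destinations have the fixed law $p$. All these counts are independent.

The moments of $\xi_i-za$ agree up to order $q$ under the two priors. Expanding the Poisson probabilities in powers of the mean bounds the total variation distance between the two experiments by

$$d\sum_{l>q}\frac{2^l}{l!}\le d\,e^{2e-q}<0.03 .$$

An estimator with accuracy better than $\theta/96$ would give a test with error at most $0.27$ under each prior. This is impossible, so $\varepsilon^*\ge\theta/96$. ∎

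**Theorem 8.** Let $F$ be symmetric, convex and bounded in a Hölder norm of some positive exponent on a bounded set $E$. Let $C\ge2$, $N\ge2$ and $M\ge4$. Then

$$\min\Big\{1,\ \sqrt{\frac NM}+\frac{N\psi(M)}{\log^5M}\Big\}\ \lesssim_F\ \varepsilon^*(M,N)\ \lesssim_F\ (\log M)^{3/2}\min\Big\{1,\ \sqrt{\frac NM}+N\psi(M)\Big\}.$$

*Proof.* The class is totally bounded by the Arzelà–Ascoli theorem. The upper bound follows from Theorem 5 with $\delta=1/4$, from $\psi(m)\le(M/m)\psi(M)$, and from $\varepsilon^*\le1$.

For the first term of the lower bound, let $\mathcal K$ be one point. In (15), compare $f=1/(4N)$ with $f=(1+h)/(4N)$, where $h$ is a small constant times $\min\{1,\sqrt{N/M}\}$. The safety probabilities differ by at least a constant times $h$. The Kullback–Leibler divergence between the samples is $O(Mh^2/N)$. Pinsker's inequality gives

$$\varepsilon^*\gtrsim\min\{1,\sqrt{N/M}\}. \tag{17}$$

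For the second term, we use the covering bound of Alon et al. [23]. On any $l$ points, the sup-norm entropy of $F$ at scale $z\le G$ is $O\big((1+\mathrm{fat}(cz))\log^2(2lG/z)\big)$, where $c>0$ is absolute.

By Hölder continuity, $E$ can be covered by polynomially many sets, in $M$, on which every $f\in F$ varies by at most $1/(4M)$. Choosing one point from each gives

$$H(z)\lesssim_F\big(1+\mathrm{fat}(cz/2)\big)\log^2M\qquad(1/M\le z\le G).$$

Integrating over $O(\log (GM))$ dyadic scales yields

$$\psi(M)\lesssim_F\frac{\log^3M}{M}\Big(1+\sup_{0<z\le1}z\min\{\mathrm{fat}(z),M\}\Big).$$

Take $z$ attaining half the supremum, and let $d=\min\{\mathrm{fat}(z),M\}-1$. If $d\ge d_0$, Lemma 7 and (17) give the claim. Otherwise $N\psi(M)/\log^3M\lesssim_FN/M$, and (17) suffices. ∎

### 4.2 Parameter Selection and Scalability

The estimator needs $F$ and an upper bound on $C$. It does not need $\mu$, and one run serves all horizons. For an RKHS ball, reaching horizon $N$ requires $N(L+1)R$ quadratic programs, each with at most $m$ variables.

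The partition stays fixed as $M$ and $N$ grow, because accuracy within cells comes from (3). However, $R$ is typically exponential in $n$, and the bound depends polynomially on $R$, $G$ and $C$. Our results are therefore sharp in $M$ and $N$ for a fixed class, and are not dimension-free. We have not optimized the absolute constants or the logarithmic powers.

## 5 Examples

### 5.1 Gaussian Kernels

For a Gaussian RKHS ball on a bounded set, $H(z)$ is polylogarithmic in $1/z$ [24]. Hence $\psi(M)\lesssim_F1/M$. The same is true of the class $x\mapsto g(x,\pi(x))$, where $g$ ranges over a Gaussian RKHS ball in the state and input, and $\pi$ is any known bounded Borel controller.

Under Assumptions 1 and 2, with $\nu\le C\mu$, Theorem 5 gives an error of order

$$\sqrt{r_N(1-r_N)N/M}+N/M,$$

up to logarithms. A failure probability $p$ is thus estimated to constant relative accuracy from about $N/p$ transitions, as it is by direct simulation.

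### 5.2 Matérn Kernels and Hölder Classes

Let $E=[0,1]^n$. Let $F$ be a ball in the Hölder space $C^s$, with $s>0$, or in the Sobolev space $H^s$, with $s>n/2$. The latter is the RKHS of a Matérn kernel. In both cases, $H(z)\asymp z^{-n/s}$ as $z\to0$ [25, 26]. Therefore $\psi(M)\asymp M^{-s/n}$ for $s<n$, and $\psi(M)\lesssim_F(\log M)/M$ for $s\ge n$.

Solving the bounds of Theorem 8 for $M$ gives the following.

**Corollary 9.** For these classes, with $C\ge2$ fixed, $\mu$ unknown, $N\ge2$ and $\varepsilon$ sufficiently small, the minimax sample size for accuracy $\varepsilon$ is

$$\frac N{\varepsilon^2}+\Big(\frac N\varepsilon\Big)^{n/s},$$

up to factors polylogarithmic in $N/\varepsilon$.

For Matérn kernels, the horizon exponent is $\max\{1,n/s\}$. It is always below the exponent 2 associated with a width of order $N/\sqrt M$, and it approaches 2 as $s$ decreases to $n/2$.

### 5.3 Known Uniform Sampling

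The threshold $s=n$ remains when the sampling distribution is known.

**Proposition 10.** Let $F$ be as in Section 5.2, and let $C\ge4$. Let $\mathcal K=\mathcal T=[0,1]^n$, with $\mu=\nu$ uniform and known. For large $N$, accuracy $1/8$ with probability $3/4$ for all admissible $Q$ requires

$$M\gtrsim_FN^{1/2+n/(2s)} .$$

*Proof.* Divide $\mathcal K$ into $2d$ congruent cubes, and group them into $d$ pairs. In each cube, place a rescaled smooth bump with values in $[0,1]$ that equals one on a plateau of half the cube's volume. We can take $d\asymp N^{n/s}$ so that $N^{-1}$ times any sum of distinct bumps belongs to $F$.

Select one cube from each pair, independently and uniformly. Let $p$ be uniform on the selected plateaus, so that $p\le4\mu$. In (15), let $f$ be $N^{-1}$ times the sum of the unselected bumps under prior 0, and of the selected bumps under prior 1. Then $r_N\ge1-1/N$ under prior 0, and $r_N\le1/2$ under prior 1.

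Generate observation $i$ from $x_i$, a uniform variable $U_i\in[0,1]$, a uniformly chosen destination pair, and a relative position within a plateau. The observation exits if $U_i<f(x_i)$. Otherwise it moves to the selected plateau of its destination pair.

Call a pair *tested* if it contains some $x_i$ with $U_i<1/N$. Except with probability $M^2/(Nd)$, no tested pair is a destination pair. On that event, reversing the selection in every tested pair preserves the law of the selections and makes the data under the two priors identical.

The total variation distance between the experiments is therefore at most $M^2/(Nd)$. An estimator with the stated accuracy forces it to be at least $1/2$. ∎

## 6 Conclusion

For a fixed policy, bounded densities relative to an unknown sampling distribution, and any symmetric convex uniformly Hölder model class, the minimax error of data-driven reachability is $\min\{1,\sqrt{N/M}+N\psi(M)\}$ up to logarithms. A recursion of convex programs attains it without a mixing assumption. For Hölder and Sobolev classes, a sample size nearly linear in the horizon suffices exactly when $s\ge n$, whether or not the sampling distribution is known.

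We have not determined the optimal exponent for a known sampling distribution when $s<n$. At constant accuracy, it lies between $1/2+n/(2s)$ and $n/s$. Optimization over policies and transition laws without bounded densities are also outside our results.
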